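# THE NUMBER OF PRE-LIKELIHOOD ESTIMATORS OF A TRANSIENT CHANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pre-likelihood estimator (PLE) of a transient change is a pair of change-points each of which maximizes the likelihood when the other is held fixed. We find the distribution of the number of such pairs. For symmetric increments, it is distribution-free at every sample size and converges to the Sibuya law with generating function $1-\sqrt{1-s}$. For arbitrary continuous increments, this law is replaced by a factorization identity. Under a fixed change, a sharp threshold separates a unique PLE from linearly many. Under a small change, the limit law has infinite mean, and its null version is expressed through gamma functions. The method also proves a conjecture of Mori, Majumdar and Schehr.

## 1. Introduction to pre-likelihood estimators

In the transient change model, independent observations $X_1,\dots,X_n$ follow a distribution $G$ on an unknown interval $(a,b]$ and a distribution $F$ elsewhere. Let $S_t$ be the random walk with increments $Y_i=\log(g(X_i)/f(X_i))$. Up to a constant, the log-likelihood of a candidate interval $(p,q]$ is $S_q-S_p$. A PLE is a coordinatewise maximum of this function. This article asks how many PLEs a sample has.

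Their number $M_n$ plays the role that the number of roots of the likelihood equation plays in smooth models, as in the Cauchy location problem [15]. A search that re-estimates the two change-points in turn can stop at any PLE. Thus $M_n-1$ counts the wrong answers that it can return.

PLEs were introduced by Baron and Malov [2], who describe them through the zeros of the direct and reverse CUSUM processes. They give integral formulas for the probability that one given pair is a PLE, but do not obtain the law of $M_n$. They also state that the PLE is unique in large samples [2, Section 2.3]. We show that this requires an additional condition. Their later paper [3] treats moments and maxima of the CUSUM process.

Distribution-free laws for random walks go back to Sparre Andersen [18]; see [4, 10] for recent developments and [11] for the number of local minima. The closest work is by Mori, Majumdar and Schehr [13]. They conjectured that a walk with $n$ symmetric continuous steps starts at its maximum and ends at its minimum with probability $1/(2n)$. They proved this for Laplace steps and for $n\le3$, and we know of no general proof. Lattice paths of this kind are studied in [5], and Brownian paths are decomposed at their two extrema in [16].

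Section 2 derives the exact law of $M_n$, and the conjecture of [13] is proved along the way. Section 3 gives its asymptotics under fixed and small changes. Section 4 shows in what order PLEs are found when multiple changes are estimated.

## 2. Exact distribution of the number of PLEs

Let $S_0=0$ and $S_t=Y_1+\dots+Y_t$ for arbitrary real increments. As in [2], a pair $0\le p<q\le n$ is a PLE if

$$
S_p<S_t\ \text{ for } t\in[0,q]\setminus\{p\},\qquad S_q>S_t\ \text{ for } t\in[p,n]\setminus\{q\}. \tag{2.1}
$$

Call finitely many numbers *generic* if no nontrivial combination of them with coefficients $0,\pm1$ vanishes. Independent atomless variables are almost surely generic. Throughout, $s\in[0,1]$ and

$$\sigma=\sqrt{1-s}.$$

### 2.1. Chains of PLEs

A segment of the path is a *head* if its right end is its unique minimizer, and a *tail* if its left end is its unique maximizer. Heads and tails may have length zero. Reversing the order of the increments exchanges them.

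A segment of positive length is an *ascent* if its left end is its unique minimizer and its right end is its unique maximizer. A *descent* is an ascent of $-S$. The *height* of either is the absolute value of its increment.

**Lemma 2.1.** *Distinct PLEs span disjoint closed intervals. For $p_1<q_1<\dots<p_j<q_j$, all the pairs $(p_i,q_i)$ are PLEs if and only if*

*(a) $[0,p_1]$ is a head and $[q_j,n]$ is a tail;*

*(b) every $[p_i,q_i]$ is an ascent and every $[q_i,p_{i+1}]$ is a descent;*

*(c) the heights of these $2j-1$ segments satisfy $h_1<h_2>h_3<\dots>h_{2j-1}$.*

*Proof.* Let $(p,q)$ and $(p',q')$ be PLEs with $p\le p'\le q$. If $p\ne p'$, then (2.1) gives both $S_p<S_{p'}$ and $S_{p'}<S_p$. Hence $p=p'$, and $q=q'$ is the maximizer on $[p,n]$.

Conditions (a) and (b) are necessary by (2.1). Given (b), condition (c) says that both sequences $S_{p_i}$ and $S_{q_i}$ strictly decrease. This is also necessary by (2.1), and together with (a) and (b) it implies (2.1) for every pair. ∎

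For generic increments, any maximizer of $S_q-S_p$ over $p<q$ with a positive value is a PLE. Therefore, $M_n=0$ exactly when all the increments are negative.

### 2.2. Symmetric increments. A distribution-free law

Write $\tan x=\sum_{j\ge1}\tau_jx^{2j-1}$. By André's theorem [1], $\tau_j$ is the fraction of orderings of $2j-1$ distinct numbers that satisfy (c). Note that $\tanh x=\sum_{j\ge 1}(-1)^{j-1}\tau_jx^{2j-1}$.

The *zigzag* with heights $h_1,h_2,\dots>0$ is the path with increments $h_1,-h_2,h_3,\dots$

**Lemma 2.2.** *Let $h_1,\dots,h_{2K-1}$ be positive, exchangeable and almost surely generic. Their zigzag is an ascent with probability $1/(2K-1)$. Its number $Z_K$ of PLEs satisfies*

$$
\mathbb E\binom{Z_K}{j}=\tau_j\,[w^{2K-1}]\,\frac{(\operatorname{artanh}w)^{2j-1}}{1-w^2},\qquad j\ge1, \tag{2.2}
$$

*where $[w^k]$ extracts the coefficient of $w^k$.*

*Proof.* By conditioning, we may assume that the heights are a uniformly random ordering of a fixed generic set. Cut such an ordering into blocks of prescribed lengths. Given the set of values in each block, the blocks are independent uniform orderings of generic sets. Thus probabilities that do not depend on the set can be multiplied across blocks.

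*Step 1: heads and tails.* Define $v_i$ by $\sum_i v_iw^{2i}=(1-w^2)^{-1/2}$, so that $\sum_{k=0}^iv_kv_{i-k}=1$. We claim that a zigzag with $2i$ steps is a head with probability $v_i$.

Denote this probability by $v$. By reversal of the heights, $v$ is also the probability that the zigzag stays above its starting point, that is, that its negative is a tail. The minimum of the zigzag occurs at a unique even time. By induction on $i$,
$$2v+\sum_{k=1}^{i-1}v_kv_{i-k}=1,$$
so $v=v_i$.

*Step 2: counting chains.* Assume inductively that zigzags of odd length $l<2K-1$ are ascents with probability $c_l=1/l$. Let $c_{2K-1}$ be this probability for the given set of heights.

A PLE of the zigzag starts at an even time and ends at an odd time. By Lemma 2.1, $\binom{Z_K}j$ counts the cuttings into blocks of lengths $2i,l_1,\dots,l_{2j-1},2i'$, with all $l_k$ odd, that satisfy (a)–(c). The expected number of cuttings satisfying (a) and (b) is
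$$\sum v_i\,c_{l_1}\cdots c_{l_{2j-1}}\,v_{i'},$$
where the sum is over such lengths with total $2K-1$.

Consider all pairs of an ordering and a cutting that satisfy (a) and (b). Permuting the $2j-1$ middle blocks, as lists of heights, preserves this collection. Indeed, their lengths are odd, so blocks in odd places start upward and blocks in even places start downward. A list forms an ascent in the first case exactly when it forms a descent, of the same height, in the second.

By genericity, the middle blocks have distinct heights. Hence a fraction $\tau_j$ of each orbit satisfies (c). This proves (2.2) for $j\ge2$. For $j=1$, it proves (2.2) with the extra term $\Delta=c_{2K-1}-1/(2K-1)$ on the right.

*Step 3: closing the induction.* Since $Z_K\ge1$,
$$
1=\sum_{j\ge1}(-1)^{j-1}\mathbb E\binom{Z_K}j=[w^{2K-1}]\frac{\tanh(\operatorname{artanh}w)}{1-w^2}+\Delta=1+\Delta .
$$
Therefore, $\Delta=0$. ∎

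**Proposition 2.1.** *Let $(Y_1,\dots,Y_n)$ be almost surely generic, with a law invariant under permutations and sign changes of the coordinates. This includes i.i.d. symmetric atomless increments.*

1. *The law of $M_n$ depends only on $n$, and*
$$
\sum_{n\ge0}z^n\,\mathbb Es^{M_n}=\frac1{1-z}\left(1-\sigma\,\frac{1-(1-z)^\sigma}{1+(1-z)^\sigma}\right). \tag{2.3}
$$
*In particular, $\mathbb EM_n=\frac12\left(1+\frac12+\dots+\frac1n\right)$.*

2. *The whole path is an ascent with probability $1/(2n)$.*

3. *As $n\to\infty$, $\mathbb Es^{M_n}\to1-\sqrt{1-s}$. That is, $M_n$ converges to the Sibuya law [17],*
$$
\mathbb P(M_n=k)\to\frac1{(2k-1)4^k}\binom{2k}k,\qquad k\ge1. \tag{2.4}
$$

*Proof.* The signs of the increments are independent and fair, and they are independent of the exchangeable absolute values. Let $R$ be the number of runs of positive increments. Delete the initial and final negative runs, if any, and merge each remaining run into one step. For $R\ge1$, this gives a zigzag with $2R-1$ steps and $M_n$ PLEs.

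Sign patterns with $R=K$ correspond to vectors of run lengths $(i,l_1,\dots,l_{2K-1},i')$ with $i,i'\ge0$, $l_k\ge1$ and sum $n$. Each has probability $2^{-n}$. Permuting the middle blocks of absolute values shows that, given $R=K$, the heights of the zigzag are exchangeable. They are also generic, so Lemma 2.2 applies.

The same description of the sign patterns gives
$$
\sum_nz^n\,\mathbb P(R=K)=\frac{w^{2K-1}}{(1-z/2)^2},\qquad w=\frac z{2-z}.
$$
Here $(1-z/2)^2(1-w^2)=1-z$ and $\operatorname{artanh}w=Q(z):=-\frac12\log(1-z)$. Summing (2.2) over $K$, we obtain
$$
\sum_nz^n\,\mathbb E\binom{M_n}j=\frac{\tau_j\,Q(z)^{2j-1}}{1-z}.
$$
The case $j=1$ gives the mean. Since $s^M=\sum_{j\ge0}(-\sigma^2)^j\binom Mj$, the left side of (2.3) equals $(1-\sigma\tanh(\sigma Q))/(1-z)$. This proves part 1.

The whole path is an ascent exactly when $i=i'=0$ and the zigzag is an ascent. These probabilities have generating function $\sum_Kw^{2K-1}/(2K-1)=Q(z)$, which proves part 2.

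For $0<s<1$, the right side of (2.3) equals
$$
\frac{1-\sigma}{1-z}+\frac{2\sigma(1-z)^{\sigma-1}}{1+(1-z)^\sigma}.
$$
The second term is analytic off $[1,\infty)$ and is $O(|1-z|^{\sigma-1})$ near $1$. By the transfer theorem of [9], its coefficients are $O(n^{-\sigma})$. Part 3 follows. ∎

**Remark 2.1.** (i). Part 2, applied to $-S$, is the conjecture of [13].

(ii). No moments are assumed. For example, $M_4$ takes the values $0,1,2$ with probabilities $1/16$, $5/6$, $5/48$ for normal and Cauchy increments alike.

(iii). Log-likelihood ratios have a negative mean under $F$, so they are not symmetric. They are treated below. Proposition 2.1 applies directly to score increments $-f'(X_i)/f(X_i)$ under a symmetric density $f$, provided that they are atomless.

### 2.3. Arbitrary increments and a factorization identity

Now let the $Y_i$ be i.i.d. and atomless, with $r=\mathbb P(Y_1>0)\in(0,1)$. Let the sample size $N$ be independent of them, with $\mathbb P(N=n)=(1-z)z^n$ for $n\ge0$. Then $\mathbb P(M_N>0)=zr/(1-z+zr)$.

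Define the finite atomless measure
$$
\mu_+(dh)=\sum_{k\ge1}z^k\,\mathbb P([0,k]\text{ is an ascent with height in }dh),
$$
and define $\mu_-$ in the same way for descents. Let $I_k(x)$ be the mass of $\{h_1<\dots<h_k<x\}$ under the alternating product $\mu_+\otimes\mu_-\otimes\mu_+\otimes\cdots$, with $I_0=1$. Put
$$
C(x)=\sum_{k\text{ even}}\sigma^kI_k(x),\qquad D(x)=\sum_{k\text{ odd}}\sigma^kI_k(x),\qquad \Phi(\sigma)=\frac{\sigma D(\infty)}{C(\infty)}.
$$
Both series are entire in $\sigma$, because $I_k\le(|\mu_+|+|\mu_-|)^k/k!$, where $|\mu|$ is the total mass. They solve
$$
dD=\sigma C\,d\mu_+,\qquad dC=\sigma D\,d\mu_-,\qquad C(0)=1,\quad D(0)=0. \tag{2.5}
$$
We omit the argument $x$ when it is $\infty$. A tilde marks the same objects for $-S$, which corresponds to exchanging $f$ and $g$ in the likelihood ratio.

**Proposition 2.2.** *For every such distribution of increments,*
$$
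1-\mathbb Es^{M_N}=\mathbb P(M_N>0)\,\frac{\Phi(\sigma)}{\Phi(1)}. \tag{2.6}
$$
*Moreover, with $L=\log\bigl(1+z^2r(1-r)/(1-z)\bigr)$,*
$$
0\le(1-s)-\bigl(1-\mathbb Es^{M_N}\bigr)\bigl(1-\mathbb Es^{\widetilde M_N}\bigr)\le\frac1L. \tag{2.7}
$$
*In particular, the product tends to $1-s$ as $z\to1$.*

*Proof.* Let $m=\sum_{k\ge0}z^k\,\mathbb P([0,k]\text{ is a tail})$. Heads give the same sum. Let $J_j$ be the mass of the set (c) under the alternating product. Lemma 2.1 and independence give
$$\mathbb E\binom{M_N}j=(1-z)m^2J_j.$$

We use the classical inclusion–exclusion for up-down sequences; compare [6]. For $0\le i<j$, let $U_i$ be the mass of the set where $h_1<\dots<h_{2i+1}$ and $h_{2i+1},\dots,h_{2j-1}$ alternate as in (c). Then $U_0=J_j$ and $U_{j-1}=I_{2j-1}$. Comparing $h_{2i}$ with $h_{2i+1}$ gives $I_{2i}J_{j-i}=U_{i-1}+U_i$ for $i\ge1$. Hence
$$\sum_{i=0}^{j-1}(-1)^{j-i-1}I_{2i}J_{j-i}=I_{2j-1}.$$
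Since $J_j\le|\mu_+|^j|\mu_-|^{j-1}$, it follows that $\sum_j(-1)^{j-1}\sigma^{2j}J_j$ converges absolutely to $\Phi(\sigma)$ for small $\sigma$. Thus
$$1-\mathbb Es^{M_N}=(1-z)m^2\Phi(\sigma).$$
Both sides are analytic in $s\in(0,1)$ and continuous on $[0,1]$, so they agree on $[0,1]$. Dividing by the value at $s=0$ proves (2.6).

Splitting the path at its minimum gives $(1-z)m\widetilde m=1$. By (2.5) and $\widetilde\mu_\pm=\mu_\mp$, the function $C(x)\widetilde C(x)-D(x)\widetilde D(x)$ is constant and equal to $1$. The product in (2.7) therefore equals
$$\Phi\widetilde\Phi=\sigma^2\bigl(1-1/(C\widetilde C)\bigr).$$
At $s=0$, this identity and the formula for $\mathbb P(M_N>0)$ give $C\widetilde C=e^L$. Since $I_{2j}\le I_2^j/j!$, and likewise with tildes, we conclude that $I_2+\widetilde I_2\ge L$. Hence $C\widetilde C\ge1+\sigma^2L$ for every $\sigma$, and (2.7) follows. ∎

## 3. Asymptotic distribution of the number of PLEs

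We return to log-likelihood ratios in the transient change model, and assume that
$$a/n\to x_1,\qquad (b-a)/n\to x_2,\qquad (n-b)/n\to x_3 .$$
The no-change hypothesis is included as $a=b$.

For $\omega\in C[0,1]$, define PLEs by (2.1) with real times, and let $M(\omega)$ be their number. As before, they span disjoint intervals. Call $t\in[0,1]$ a *point of decrease* if $\omega(u)\ge\omega(t)\ge\omega(u')$ whenever $0\le u\le t\le u'\le1$.

Call $\omega$ *regular* if its local minima, including one-sided ones at $0$ and $1$, have distinct values, and the same holds for its local maxima. The linear interpolation of a generic walk is regular and has the same PLEs as the walk.

**Lemma 3.1.** *Let $\omega_n\to\omega$ uniformly.*

1. *If $(p_n,q_n)$ are PLEs of $\omega_n$ and $p_n,q_n\to t$, then $t$ is a point of decrease of $\omega$.*
2. *If all these functions are regular and $\omega$ has no point of decrease, then $M(\omega_n)\to M(\omega)<\infty$.*

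*Proof.* Part 1 follows by passing to the limit in (2.1).

In part 2, compactness and part 1 give $\eta>0$ such that all PLEs of $\omega$, and of $\omega_n$ for large $n$, have length at least $\eta$. In particular, $M(\omega)\le1/\eta$.

For a regular function, a pair $p<q$ satisfying (2.1) with weak inequalities is a PLE. Indeed, the function is not constant on $[p,q]$, so its value at $p$ is below its value at $q$. Every minimizer on $[0,q]$ is then a local minimum, so there is only one. The same holds for the maximizer on $[p,1]$.

Thus every limit point of PLEs of $\omega_n$ is a PLE of $\omega$. Disjoint intervals of length at least $\eta$ cannot have the same limit, so $\limsup M(\omega_n)\le M(\omega)$.

Conversely, let $(p,q)$ be a PLE of $\omega$ and fix $\gamma\in(p,q)$. Let $p_n$ minimize $\omega_n$ on $[0,\gamma]$, and let $q_n$ maximize it on $[\gamma,1]$. These are the local estimators of [2], and they converge to $p$ and $q$. Since $\min_{[\gamma,q]}\omega>\omega(p)$ and $\max_{[p,\gamma]}\omega<\omega(q)$, the pair $(p_n,q_n)$ is a PLE of $\omega_n$ for large $n$. ∎

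### 3.1. Changes of a fixed magnitude

Suppose that $Y_1$ is atomless and integrable under both $F$ and $G$. Put $c_F=-\mathbb E_FY_1>0$, $c_G=\mathbb E_GY_1>0$, and
$$
\rho=\mathbb P_F(S_k<0\text{ for all }k\ge1)^2\ \sum_{k\ge1}\mathbb P_F([0,k]\text{ is an ascent}).
$$
Then $\rho>0$, because the drift is negative and $\mathbb P_F(Y_1>0)>0$.

**Proposition 3.1.** *Let $e_i=(x_i-x_2c_G/c_F)^+$ for $i=1,3$.*

1. *If $x_2c_G>\max(x_1,x_3)\,c_F$, then $\mathbb P(M_n=1)\to1$.*
2. *In all cases, $M_n/n\to\rho\,(e_1+e_3)$ in probability. This limit is positive if $x_2c_G<\max(x_1,x_3)\,c_F$.*

*Proof.* By the law of large numbers, $S_{nt}/n\to\ell(t)$ uniformly in probability. Here $\ell$ has slopes $-c_F,c_G,-c_F$ on consecutive intervals of lengths $x_1,x_2,x_3$.

In part 1, $\ell$ has its unique minimum at $x_1$ and its unique maximum at $x_1+x_2$. With probability tending to one, the minimum of $S$ then precedes its maximum, and these two times form a PLE. A later PLE would start lower, and an earlier one would end higher. Both are impossible.

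For part 2, note that all points of decrease of $\ell$ lie in $[0,e_1]\cup[1-e_3,1]$. Let $A$ be a closed interval disjoint from this set, and fix $k$. By Lemma 3.1, with probability tending to one, no PLE shorter than $k$ starts in $nA$. There are at most $n/k$ other PLEs. Hence the number starting in $nA$ is $o(n)$ in probability.

Next, let $A\subset(0,e_1)$ be a closed interval. Extend $Y_1,\dots,Y_a$ to a two-sided i.i.d. sequence with walk $S^*$. Let $\xi_p$ indicate that $p$ starts a PLE of $S^*$ on $\mathbb Z$. This sequence is stationary and ergodic. Splitting the path at the two ends of the PLE shows that $\mathbb E\xi_p=\rho$.

With probability tending to one, all values of $S$ on $nA$ are

- below all values of $S^*$ on $(-\infty,0]$, and
- above all values of $S$ on $[a,n]$ and of $S^*$ on $[a,\infty)$.

On this event, $S$ and $S^*$ have the same PLEs starting in $nA$. By the ergodic theorem, their number is $\rho|A|n+o(n)$ in probability.

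Reversing the increments maps a PLE $(p,q)$ to $(n-q,n-p)$, so the same conclusion holds for $A\subset(1-e_3,1)$. Intervals of these three kinds cover all but an arbitrarily small fraction of the starting points. ∎

**Remark 3.1.** For a shift of a normal mean, $c_F=c_G$. The PLE is then asymptotically unique if the change interval is the longest of the three segments. If it is shorter than one of the others, there are linearly many PLEs, however large the shift. We do not determine the probability of uniqueness on the boundary between these cases.

### 3.2. Small changes

Let $F$ and $G$ belong to a family of Lebesgue densities $e^{\theta x-\psi(\theta)}f(x\mid0)$. Let their parameters be $\theta_0$ and $\theta_0+\delta_n$, where $\theta_0$ is interior, $\delta_n\ne0$, and
$$T_n=n\delta_n^2\,\psi''(\theta_0)\to T\in[0,\infty).$$
Let $B$ be a standard Brownian motion, and put $\varphi(t)=\bigl|[0,t]\cap[x_1,x_1+x_2]\bigr|-t/2$.

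**Proposition 3.2.** *The number $M_n$ converges in distribution to the finite variable $\mathcal M_T=M(B+\sqrt T\varphi)$, which has the following properties.*

1. *$\mathcal M_0$ has the Sibuya law (2.4).*

2. *For every $T$, $\mathbb P(\mathcal M_T>k)=k^{-1/2+o(1)}$ as $k\to\infty$. In particular, $\mathbb E\mathcal M_T=\infty$.*

3. *Under the no-change hypothesis, for every $\lambda>0$,*
$$
\int_0^\infty\lambda e^{-\lambda T}\,\mathbb Es^{\mathcal M_T}\,dT=1-\sigma\,\frac{\Gamma(\sigma+\alpha)\,\Gamma(1+\beta)}{\Gamma(\sigma+\beta)\,\Gamma(1+\alpha)}, \tag{3.1}
$$
*where $\nu=(1+8\lambda)^{-1/2}$, $\alpha=(1-\nu)/2$ and $\beta=(1+\nu)/2$.*

4. *Under the no-change hypothesis, $\mathcal M_T/T^2$ converges in distribution to $1/(8\zeta^2)$ as $T\to\infty$, where $\zeta$ is standard normal.*

*Proof.* The mean of $Y_i$ is $-\frac12\delta_n^2\psi''(\theta_0)(1+o(1))$ under $F$ and $\frac12\delta_n^2\psi''(\theta_0)(1+o(1))$ under $G$. The variables $Y_i/\delta_n$ have variance $\psi''(\theta_0)+o(1)$ and bounded fourth moments. By the functional central limit theorem, $S_{nt}/\sqrt{T_n}$ converges in distribution to $B+\sqrt T\varphi$.

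Brownian motion is almost surely regular. By the theorem of Dvoretzky, Erdős and Kakutani [8], it has no point of decrease in $(0,1)$. The endpoints are excluded because its extrema are attained in the interior. By the Cameron–Martin theorem, these properties pass to $B+\sqrt T\varphi$. Skorokhod's representation and Lemma 3.1 now give the convergence of $M_n$.

The same argument applies to a walk with standard normal increments. Comparison with Proposition 2.1 proves part 1.

The Cameron–Martin density and its reciprocal have all moments. By Hölder's inequality, for every $\epsilon\in(0,1)$, each of $\mathbb P(\mathcal M_T>k)$ and $\mathbb P(\mathcal M_0>k)$ is at most a constant times the other raised to the power $1-\epsilon$. Since $\mathbb P(\mathcal M_0>k)=4^{-k}\binom{2k}k$, part 2 follows.

Parts 3 and 4 are proved in the Appendix. ∎

## 4. Multiple transient changes and the order of discovery

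Let the increments be generic, with $R$ positive runs. For $K\le R$, the maximum likelihood estimator of $K$ transient changes maximizes $\sum_{k=1}^K(S_{q_k}-S_{p_k})$ over $p_1<q_1<\dots<q_K$. Denote its set of $2K$ change-points by $\mathcal P_K$.

Csűrös [7] showed that $\mathcal P_K$ arises from $\mathcal P_{K-1}$ by adding one interval or by splitting one interval in two. This is step $K$ of the algorithm in [2, Section 4.1].

**Lemma 4.1.** *The set $\mathcal P_K$ cuts the path into a head, $2K-1$ alternating ascents and descents, and a tail. For $K\ge2$, the set $\mathcal P_{K-1}$ is obtained by deleting the ends of the ascent or descent of least height.*

*Proof.* The set $\mathcal P_R$ consists of the ends of the positive runs, so it has the stated form. Suppose that $\mathcal P_K$ has this form. By [7], $\mathcal P_{K-1}$ omits two consecutive points of $\mathcal P_K$. The resulting loss is the height between them, so optimality selects the least height.

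If this segment is an inner one, it merges with its two higher neighbors into one ascent or descent. If it is the first or the last, it joins the head or the tail together with its higher neighbor. ∎

This deletion is the decimation rule of [12]. The corresponding renewal property of Brownian extrema is due to [14]. The next result rests on a finite exchangeable form of that idea.

**Proposition 4.1.** *Under the assumptions of Proposition 2.1, the following hold conditionally on any value of $R\ge K$.*

1. *The $2K-1$ heights determined by $\mathcal P_K$ are exchangeable. Step $K$ splits an interval with probability $(K-1)/(2K-1)$.*
2. *The number of PLEs with both ends in $\mathcal P_K$ has the law of $Z_K$ given by (2.2).*
3. *The two change-points found at step $K$ form a PLE with probability $1/(2K-1)$.*

*Proof.* For $K=R$, exchangeability was shown in the proof of Proposition 2.1. To pass from $K$ to $K-1$, condition on the set of heights. Also condition on whether the least height is first, last or inner, and on the values of its left and right neighbors.

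If it is first or last, the surviving heights are in uniformly random order. If it is inner, treat it and its two neighbors as one block. This block and the other heights are in uniformly random order, and the deletion replaces the block by its alternating sum. Thus exchangeability and genericity are preserved. A split occurs when the least height belongs to one of the $K-1$ descents. This proves part 1.

By Lemma 4.1, a pair of points of $\mathcal P_K$ is a PLE of $S$ exactly when it is a PLE of the zigzag with these heights. Lemma 2.2 gives part 2.

Consider a PLE $(p,q)$ of this zigzag. A descent ending at $p$ is higher than the ascent before it. If the PLE spans more than one step, the ascent starting at $p$ is higher than the descent after it. Symmetric statements hold at $q$. Hence the deletion removes an end of a PLE only if that PLE is itself the deleted segment.

The probability in part 3 is therefore $\mathbb EZ_K-\mathbb EZ_{K-1}$, with $Z_0=0$. By (2.2), it equals $1/(2K-1)$. ∎

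## Appendix A. The limit distribution under the no-change hypothesis

We compute (2.6) for one convenient family of increments and then pass to the limit.

*Step 1: the measures $\mu_\pm$.* Fix $\lambda>0$ and put $\kappa=1/(2\nu)$. For large $c$, take the increment density and the geometric parameter
$$
f_c(y)=\frac{c^2-1/4}{2c}\,e^{-y/2-c|y|},\qquad z=1-\frac{2\lambda}{c^2-1/4}.
$$
Then $zf_c(y)=\gamma e^{-y/2-c|y|}$, where $2c\gamma=c^2-\kappa^2$.

Integrating over the intermediate positions of an ascent or a descent shows that $\mu_\pm$ has density $e^{\mp h/2}\phi_h(h)$. Here $\phi=\phi_h$ is the Neumann series solution of
$$
\phi(x)=\gamma e^{-cx}+\gamma\int_0^he^{-c|x-y|}\phi(y)\,dy,\qquad0\le x\le h.
$$
The series converges because $2\gamma/c<1$. Differentiation gives
$$\phi''=\kappa^2\phi,\qquad \phi'(h)=-c\phi(h),\qquad c\phi(0)-\phi'(0)=c^2-\kappa^2.$$

Define $\epsilon$ by $\tanh\epsilon=\kappa/c$. The first two equations give $\phi(x)=\phi(h)\sinh(\kappa(h-x)+\epsilon)/\sinh\epsilon$. The third then gives $\phi(h)=\kappa/\sinh(\kappa h+2\epsilon)$.

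The variable $y=1-e^{-2(\kappa h+2\epsilon)}$ runs from $y_0=1-e^{-4\epsilon}$ to $1$. In this variable,
$$
d\mu_+=e^{2\nu\epsilon}\frac{dy}{y(1-y)^\alpha},\qquad d\mu_-=e^{-2\nu\epsilon}\frac{dy}{y(1-y)^\beta}.
$$
Dropping the two constant factors leaves $C$ unchanged and multiplies $D$ by a constant. This does not affect $\Phi(\sigma)/\Phi(1)$, so we drop them.

*Step 2: the differential system.* Equations (2.5) become
$$
yD'=\sigma(1-y)^{-\alpha}C,\qquad yC'=\sigma(1-y)^{-\beta}D,\qquad C(y_0)=1,\quad D(y_0)=0.
$$
For $\sigma>0$, the two differential equations are also solved by
$$
D_*=y^\sigma\,{}_2F_1(\sigma,\sigma+\alpha;2\sigma+1;y),\qquad C_*=y^\sigma\,{}_2F_1(\sigma,\sigma+\beta;2\sigma+1;y).
$$
Indeed, termwise differentiation gives $yD_*'=\sigma y^\sigma\,{}_2F_1(\sigma+1,\sigma+\alpha;2\sigma+1;y)$. By Euler's transformation and $\alpha+\beta=1$, this equals $\sigma(1-y)^{-\alpha}C_*$. The other equation is symmetric.

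The Wronskian $D_*C-C_*D$ is constant and equals $D_*(y_0)$. Since $C\ge1$ and $y_0\to0$ as $c\to\infty$,
$$
\left|\frac{D(1)}{C(1)}-\frac{D_*(1)}{C_*(1)}\right|\le\frac{D_*(y_0)}{C_*(1)}\to0 .
$$
Gauss's summation formula gives
$$\frac{D_*(1)}{C_*(1)}=\frac{\Gamma(\beta)\,\Gamma(\sigma+\alpha)}{\Gamma(\alpha)\,\Gamma(\sigma+\beta)}.$$
Also $\mathbb P(M_N>0)\to1$. By (2.6), $\mathbb Es^{M_N}$ converges to the right side of (3.1).

*Step 3: the Brownian limit.* The increments have mean $-1/(c^2-1/4)$. The variables $cY_i$ have variance tending to $2$ and bounded fourth moments. Hence, whenever $2n/c^2\to T>0$, the process $S_{nt}/\sqrt T$ converges in distribution to $B(t)-\sqrt T\,t/2$. By Lemma 3.1, $M_n$ then converges in distribution to $\mathcal M_T$.

Since $2N/c^2$ converges to an exponential variable with rate $\lambda$, $\mathbb Es^{M_N}$ also converges to the left side of (3.1). This proves part 3 of Proposition 3.2.

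*Step 4: large $T$.* Let $0<\sigma\le1/10$, and let $\mathcal L(\lambda)$ be the right side of (3.1) divided by $\lambda$. In the half-plane $\operatorname{Re}\lambda\ge-1/16$, we have $\operatorname{Re}\nu>0$ and $|\nu|\le\sqrt2$. The singularity of $\mathcal L$ at $0$ is removable. Its only pole in this half-plane occurs where $\sigma+\alpha=0$. The pole and its residue are
$$
\lambda_\sigma=-\frac{\sigma(1+\sigma)}{2(1+2\sigma)^2}\in\left(-\tfrac1{25},0\right),\qquad 
r_\sigma=\frac{\Gamma(1+\sigma)}{\Gamma(1-\sigma)\,\Gamma(2+2\sigma)}.
$$

Uniformly in $\sigma$, the difference $\mathcal L(\lambda)-(1-\sigma)/(\lambda+1)$ is bounded on the line $\operatorname{Re}\lambda=-1/16$. It is also uniformly $O(|\lambda|^{-3/2})$ at infinity in the half-plane, because the ratio of gamma functions is $1+O(|\nu|)$.

The function $T\mapsto\mathbb Es^{\mathcal M_T}$ is continuous by Lemma 3.1. We may therefore invert the Laplace transform of this difference and move the contour to that line. This yields
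$$
\mathbb Es^{\mathcal M_T}=r_\sigma e^{\lambda_\sigma T}+O(e^{-T/16}),
$$
uniformly in $0<\sigma\le1/10$.

Take $s=e^{-u/T^2}$ with $u>0$. Then $\sigma T\to\sqrt u$ and $r_\sigma\to1$, so $\mathbb E e^{-u\mathcal M_T/T^2}\to e^{-\sqrt u/2}$. This is the Laplace transform of $1/(8\zeta^2)$, and part 4 is proved. ∎
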